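# The Exact Leading Constant for Sparsity-Sensitive Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $n$ clients must exchange to estimate the mean of their $d$-dimensional vectors when the input has Hoyer sparseness $s$. Huang, Huang, Wang and Yi showed that the answer has order $nds\log(1/s)$, leaving a factor of 8 between their bounds. We close this gap as $s\to0$. In the broadcast model the optimal cost is $(\kappa(\alpha)+o(1))\,nds\log(1/s)$, where $\alpha=\min\{1,\log n/\log(1/s)\}$ and $\kappa$ is given by a sequential estimation problem for Poisson processes. The constant increases continuously from $\kappa(0)=1/4$ to $\kappa(1)=1$. Thus the earlier protocol is asymptotically optimal exactly when $\alpha=1$, and in every other case we give a cheaper one.

## 1 Introduction

In *distributed mean estimation* (DME), client $i\in\{1,\dots,n\}$ has a vector $X_i\in\mathbb R^d$, and a server wants to approximate the average of these vectors from few communicated bits. The task occurs whenever gradients or other local updates are aggregated, and in such applications most entries are often close to zero.

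For sparse inputs, nearly all the communication goes into describing positions. A position consists of a client and a coordinate, and the two parts play different roles. The client part is paid for every entry that is sampled. The coordinate part can be shared among entries, or omitted if the coordinate turns out to be unimportant. We determine exactly how much this distinction can save.

### 1.1 Problem definition and notation

Let $S=\sum_iX_i$, $F_1=\sum_i\|X_i\|_1$ and $F_2=\sum_i\|X_i\|_2^2$. The sparseness of the input is $s=F_1^2/(ndF_2)$. We view the input as an $n\times d$ matrix and refer to coordinates as columns. All logarithms written $\log$ have base 2.

We use the broadcast model, in which the lower bound of [10] is stated. Every bit is seen by everyone, and the transcript so far determines who speaks next. The cost of a protocol is its expected number of bits on the worst input. Public coins are allowed, although our main protocol does not need them.

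As in [10], the goal is a mean square error (MSE) of $F_1^2/(Cn^2)$ for a given parameter $C$. We take $F_1$ as known; in [10] it is computed by exchanging two floating point numbers per client. After scaling, the task is to guarantee
$$\mathsf E\|\hat S-S\|_2^2\le C\qquad\text{whenever }F_1\le C .$$
We call the left side the *error*, and write $B(n,d,C)$ for the optimal cost. Put $L=\log(nd/C)$. All asymptotic statements concern sequences of parameters with
$$C\to\infty,\qquad L\to\infty,\qquad \min\{1,(\log n)/L\}\to\alpha .\tag{1}$$
The last condition always holds along a subsequence. For example, $\alpha=1$ if $C\ge d$, and $\alpha=0$ if $n=(d/C)^{o(1)}$ with $d/C\to\infty$.

### 1.2 Previous results

Suresh et al. [13] found the order of the cost for dense inputs, and Albasyoni et al. [1] gave sharp bounds for compressing a single dense vector. The closest work is that of Huang, Huang, Wang and Yi [10]. Apart from computing $F_1$, their protocol costs $C\log(nd/C+1)+O(C+n\log d)$ bits. They state a lower bound of $\frac C2\log\frac{nd}{2C}$ bits for an MSE of $F_1^2/(4Cn^2)$, when $n\le C\le nd/2$. At equal error, the leading constants of these two bounds are $1$ and $1/8$.

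Fan, Ye and Yeung [8] and Ye and Fan [15] recently obtained leading constants for aggregating sparse binary vectors. Their results concern $\ell_1$ distortion and one simultaneous message per client. They do not cover squared error, real inputs or interaction.

### 1.3 Our contributions

The constant comes from the following problem. For $m=(m_+,m_-)\in[0,\infty)^2$, write $|m|=m_++m_-$ and $\bar m=m_+-m_-$.

**Definition 1.** A deterministic *rule* of size $K$ has at most $K$ stages. In each stage it uses its past observations to choose durations $u_+,u_-\in[0,K]$. It then observes independent Poisson numbers of *points*, with means $u_+m_+$ and $u_-m_-$. At the end it outputs a number $Y$ with $|Y|\le KN$, where $N$ is the total number of points seen. A rule is a finite mixture of deterministic rules, of any size. Its *charge* and *risk* are
$$k(m)=\mathsf E\big[\alpha N+(1-\alpha)\mathbf 1\{Y\ne0\}\big],\qquad r(m)=\mathsf E(Y-\bar m)^2+k(m).$$
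Define
$$\mu(\alpha)=\inf_{\text{rules}}\ \sup_{m\neq0}\frac{r(m)}{|m|},\qquad \kappa(\alpha)=\frac{\mu(\alpha)^2}{4}.$$

**Theorem 1.1.** *Under (1), if $n=o(CL)$, and in particular if $n\le C$, then*
$$B(n,d,C)=(\kappa(\alpha)+o(1))\,C\log\frac{nd}{C}.$$

**Proposition 1.2.** *The function $\kappa$ is continuous and nondecreasing, with $\kappa(0)=1/4$ and $\kappa(1)=1$. For $0<\alpha<1$ we have $1/4<\kappa(\alpha)<1$ and, with $\rho=(1-\alpha)/\alpha$,*
$$\alpha\le\kappa(\alpha)\le\min\Big\{\tfrac14\big(\sqrt\alpha+\sqrt{1+\alpha}\big)^2,\ \alpha\big(1+\rho e^{1-1/\sqrt\rho}\big)^2\Big\}.$$

First, our protocol improves the leading term of [10] for every $\alpha<1$, by a factor of 4 when $\alpha=0$. Even with one message per client, we save a factor of $e$ at $\alpha=0$.

Second, our lower bound improves on [10] for every $\alpha$, by a factor of 8 when $\alpha=1$. It allows biased estimators and any number of rounds. When $n\to\infty$, it also holds on inputs of sparseness exactly $s$ (Corollary 3.2).

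We do not have a closed form for $\kappa$ on $(0,1)$, and we do not determine the constant for fixed $s$. Proposition 1.2 and Lemmas 2.2 and 3.3 are proved in the supplementary.

## 2 A DME Protocol with the Optimal Constant

**Overview of our techniques.** Each entry emits Poisson points at a rate proportional to its absolute value. The points of a column then form the experiment of Definition 1, however its mass is divided among the clients. We hash the columns into $O(C)$ buckets, as in Count Sketch [5], and run a rule on every bucket. Reporting a point costs about $\log n\approx\alpha L$ bits. Naming the column within a bucket costs about $\log(d/C)\approx(1-\alpha)L$ bits, and is needed only when $Y\ne0$. These are the two terms of the charge.

**List coding.** We use the block code of Elias [7].

**Lemma 2.1.** *Suppose that $n$ clients hold multisets of labels from $\{1,\dots,U\}$, with $P$ elements in total. For any integer $\ell\ge1$, they can send them using at most $nU/\ell+n+P(\log\ell+2)$ bits.*

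*Proof.* Split the labels into $\lceil U/\ell\rceil$ blocks of length at most $\ell$. For each block, a client sends its number of elements in unary, followed by $\lceil\log\ell\rceil$ bits per element. ∎

This already handles $\alpha=1$. Let entry $X_{ij}$ emit a Poisson number of points with mean $|X_{ij}|$, labelled by column and sign. With $\ell=\lceil2^L\rceil$, sending them costs $CL+O(C+n)$ bits. The signed counts estimate $S$ without bias, with total variance $F_1\le C$.

**Choosing the scale.** Now let $\alpha<1$. Fix $\varepsilon\in(0,1)$ and a rule with $r(m)\le\nu|m|$ for all $m$, where $\nu=\mu(\alpha)+\varepsilon\in[1,3]$. Let $K$ be its size and $T=K^2$. We view the rule as reading consecutive intervals of two Poisson processes on $[0,T]$. Constants in $O(\cdot)$ may depend on $\varepsilon$ and the rule.

Let $m_j$ be the pair consisting of the total positive mass and the total negative mass in column $j$. Then $\bar m_j=S_j$ and $\sum_j|m_j|\le C$. For a scale $t>0$, define
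$$\phi(t)=\frac1C\sum_jk(m_j/t).$$
If $Y_j$ is the output of the rule at intensity $m_j/t$, the risk bound gives
$$\sum_j\mathsf E(tY_j-S_j)^2\le\big(\nu t-t^2\phi(t)\big)C.\tag{2}$$
The risk controls only the sum of error and charge. To control both, we adapt the scale to the input.

**Lemma 2.2.** *Using $O(n+C+\log d)$ expected bits, the clients can agree on a random $t\in[1/3,4]$ with*
$$\mathsf E\,\phi(t)\le\nu^2/4+\varepsilon,\qquad \mathsf E\big[\nu t-t^2\phi(t)\big]\le1+19\varepsilon .$$

### 2.1 The Protocol

Let $A\ge1$ be a large constant, chosen below. Each step uses fresh randomness.

**1. (Calibration)** The clients choose $t$ by Lemma 2.2. Client 1 draws a deterministic rule from the mixture and announces it.

**2. (Isolation)** Entry $X_{ij}$ emits a Poisson number of copies of the label $j$, with mean $\varepsilon|X_{ij}|$. They are sent by Lemma 2.1 with $\ell=\lceil2^L\rceil$. Each column that appears receives a bucket of its own.

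**3. (Hashing)** Fix a prime $p\in(d,2d]$. Client 1 announces uniform $a\ne0$ and $b$ in $\mathbb Z_p$. Each remaining column $j$ goes to bucket $((aj+b)\bmod p)\bmod\lceil AC\rceil$. Two columns collide with probability at most $1/(AC)$ [4], and each bucket contains $O(d/C)$ columns.

**4. (Sampling)** Entry $X_{ij}$ generates a Poisson process on $[0,T]$ with rate $|X_{ij}|/t$ and the sign of $X_{ij}$. The rule is run in parallel on the points of every bucket. In each stage, the clients report the requested points by bucket and sign, using Lemma 2.1 with $\ell=n$.

**5. (Decoding)** For each bucket with output $Y\ne0$, the owner of its first reported point names that point's column $j$ within the bucket. The server sets $\hat S_j=tY$. All other coordinates of $\hat S$ are zero.

We analyze Steps 2–5 for fixed $t$. Let $P_j$ be the number of points that column $j$ generates in Step 4, and let $O_j$ be the number generated by the other columns in its bucket. Then $P_j$ is Poisson with mean at most $3T|m_j|$, and it is independent of $O_j$. Column $j$ is hashed with probability $e^{-\varepsilon|m_j|}$, so
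$$\mathsf E\,O_j\le \frac{3T}{A}\,e^{-\varepsilon|m_j|}.\tag{3}$$

Let $(Y_j,N_j)$ be the result of running the rule on the points of column $j$ alone. If $O_j=0$, then $\hat S_j=tY_j$. Otherwise we use $(\hat S_j-S_j)^2\le2|m_j|^2+2\hat S_j^2$.

If $O_j\ge1$ and $\hat S_j\neq0$, then at least two columns in the bucket have points. Hence $O_{j'}\ge1$ for every column $j'$ in it. Summing over these columns,
$$\hat S_j^2\le t^2K^2\sum_{j'}P_{j'}(P_{j'}+O_{j'})\le2t^2K^2\sum_{j'}P_{j'}^2O_{j'}.$$
Each bucket has at most one nonzero estimate, so
$$\|\hat S-S\|_2^2\le\sum_j(tY_j-S_j)^2+\sum_j\big(2|m_j|^2+4t^2K^2P_j^2\big)O_j.\tag{4}$$
By (3) and the inequality $x^2e^{-\varepsilon x}\le x/\varepsilon$, the last sum has expectation $O(C/A)$. So does $\sum_jP_jO_j$. Choose $A$ to make both at most $\varepsilon C$. By (2) and Lemma 2.2, the error is at most $(1+20\varepsilon)C$.

We turn to the cost. At most $\sum_j(N_j+P_jO_j)$ points are reported in Step 4, each using $\log n+2=(\alpha+o(1))L$ bits. At most $\sum_j(\mathbf 1\{Y_j\neq0\}+P_jO_j)$ columns are named, each using $\log(d/C)+O(1)=(1-\alpha+o(1))L$ bits. The labels in Step 2 use at most $\varepsilon C(L+3)$ expected bits. Everything else uses $O(n+C+\log d)$, and $\log d\le L+\log C=o(CL)$. The expected total is therefore at most
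$$\big(\mathsf E\phi(t)+2\varepsilon+o(1)\big)CL+O(n)\le\big(\nu^2/4+3\varepsilon+o(1)\big)CL+O(n).$$

Finally, run the protocol with parameter $C'=(1+20\varepsilon)C$ on the input multiplied by $C'/C$. After scaling back, the error is at most $C$. Renaming $\varepsilon$, we obtain the following.

**Theorem 2.3.** *Under (1), for every $\varepsilon>0$ we have $B(n,d,C)\le(\kappa(\alpha)+\varepsilon+o(1))CL+O_{\alpha,\varepsilon}(n)$.*

Part of the saving remains without interaction.

**Proposition 2.4.** *If $\alpha=0$ and $n=o(CL)$, then with public coins, one message from each client to the server achieves error $C$ with $(1/e+o(1))CL$ bits in total.*

*Proof.* At most $\varepsilon C$ entries exceed $1/\varepsilon$ in absolute value. Round these to integers, independently and without bias. Send their positions and signs by Lemma 2.1 and their magnitudes in unary. This costs $\varepsilon CL+O(C+n)$ bits and adds at most $\varepsilon C$ to the error. The remaining input has $|m_j|\le n/\varepsilon$.

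Use $t=1$, no isolation, and a public hash into $\lceil nAC\rceil$ buckets. The rule observes both signs for time $1/e$ and then for time $1/\varepsilon$. It outputs zero if the first stage is empty, and otherwise $\varepsilon$ times the signed count of the second stage. Its squared error is at most $|m|^2e^{-|m|/e}+\varepsilon|m|\le(1+\varepsilon)|m|$.

Each client reports both stages at once with $\ell=n^2$, which costs $o(CL)$ bits in total. It also names the column of every first-stage point, which costs at most $C(L+O(1))/e$ expected bits in total. The server can now carry out Step 5 alone. Since $\mathsf EO_j\le T/(nA)$ and $|m_j|\le n/\varepsilon$, the last sum in (4) again has expectation $O(C/A)$. Rescale as before and let $\varepsilon\to0$. ∎

**Remark.** An additive term of order $n$ is necessary. On the zero input, some client speaks with probability at most $B_0/n$, where $B_0$ is the cost. If it stays silent, the output is the same when it holds $Ce_1$ or $-Ce_1$. Hence $(1-B_0/n)C^2\le C$. Together with the next section, this gives $B=\Theta(n+CL)$ under (1), including the range $C<n$.

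## 3 Lower Bound

We now show that the constant in Theorem 2.3 cannot be lowered. Write $\mu=\mu(\alpha)$ and $\kappa=\kappa(\alpha)$.

**Theorem 3.1.** *Assume (1) and fix $\varepsilon\in(0,1/2)$. There is a constant $\delta_0>0$ such that the following holds. Any protocol with error at most $C$ on all inputs with $F_1\le C$ and entries in $\{0,\pm\delta_0\}$ uses at least $(\kappa-10\varepsilon-o(1))CL$ expected bits on one of them. If $n\to\infty$, one can take $\delta_0\le\varepsilon$.*

Theorems 2.3 and 3.1 together give Theorem 1.1. They also settle the version stated in terms of sparseness.

**Corollary 3.2.** *Let $n\to\infty$ and $1/d\le s\to0$, and assume (1) with $C=nds$. On inputs with sparseness exactly $s$ and known $F_1$, the optimal cost of an MSE of $F_2/n^2$ is $(\kappa(\alpha)+o(1))\,nds\log(1/s)$.*

*Proof.* After scaling, these are the inputs with $F_1=F_2=C$. So Theorem 2.3 gives the upper bound.

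For the lower bound, take the inputs of Theorem 3.1 with $\lfloor d/2\rfloor$ columns and parameter $(1-\varepsilon)^2C$, and divide them by $1-\varepsilon$. They now have $F_1\le(1-\varepsilon)C$ and $F_2\le\varepsilon C$, and the allowed error is $C$. The clients announce their numbers of nonzero entries in unary, using $O(C)$ bits. This reveals $F_1$ and $F_2$.

They then fill the remaining $h\ge nd/2$ positions with an agreed vector of $\ell_1$ norm $a=C-F_1$ and squared $\ell_2$ norm $b=C-F_2$. Such a vector exists because eventually $a^2/h\le b\le a^2$. The padded input has $F_1=F_2=C$, so a protocol for sparseness $s$ solves the original problem. Let $\varepsilon\to0$. ∎

The proof of Theorem 3.1 extracts a rule from an arbitrary protocol. Reducing a problem on an $\ell_1$ ball to a one-coordinate Bayes problem follows Donoho and Johnstone [6]. The value $1/4$ is familiar from best $k$-term approximation [9]. We begin with the dual form of Definition 1.

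**Lemma 3.3.** *If $\alpha>0$, there is a finitely supported distribution $\pi$ on nonzero pairs $m$ such that every rule satisfies $\mathsf E_\pi r(m)\ge(\mu-\varepsilon)\mathsf E_\pi|m|$.*

We also need a standard information inequality. Suppose that the event $A$ is determined by $U$ and the event $E$ by $V$. Then $I(U;V)$ is at least $\Pr[A]$ times the binary divergence between $\Pr[E\mid A]$ and $\Pr[E]$. Hence
$$I(U;V)\ge\Pr[A\cap E]\log\frac1{\Pr[E]}-\Pr[A].\tag{5}$$

**Simulation by Poisson sampling.** Braverman and Oshman [3] charge a logarithmic amount of information when a transcript points to a client with a rare input. Ye and Fan [15] use a related posterior threshold. The next lemma shows, in addition, that such events account for essentially all that a protocol learns about the frequency of rare inputs.

**Lemma 3.4.** *Consider a finite private-coin protocol with transcript $\Pi$. Suppose that $g$ clients have independent inputs $x_i\in\{0,+,-\}$, with $\Pr[x_i=\sigma]=\theta_\sigma$ for $\sigma=\pm$, and that any other participants have no input. Let $R\ge3$ and $|\theta|=\theta_++\theta_-\le1/R$.*

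*There is an extension $\omega$ of $\Pi$, with law $\mathsf P_\theta$, and a count $N'(\omega)$, at most the number of nonzero inputs, such that*
$$I(x;\Pi)\ge\mathsf E[N']\log(R/3)-g|\theta|.\tag{6}$$
*There is also a simulator that does not know $\theta$. It runs for a bounded number of stages, observing Poisson counts with means $u_\pm\theta_\pm$, where $u_\pm\le R$. It aborts if a stage has two or more points. Otherwise it outputs some $\omega$, having seen exactly $N'(\omega)$ points. Its output law $\mathsf Q_\theta$ satisfies*
$$\mathrm{KL}(\mathsf P_\theta\|\mathsf Q_\theta)\le gR|\theta|^2\ \text{nats},\qquad \mathsf Q_\theta(\omega)\le\mathsf P_0(\omega)\ \text{ if }N'(\omega)=0.\tag{7}$$

*Proof.* Let $p_v(b\mid x)$ be the probability that the speaker at node $v$ sends the bit $b$ when its input is $x$. Let $a_i^x(v)$ be the product of these probabilities over the edges of client $i$ on the path to $v$. We ignore nodes that no input can reach.

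*Flag* client $i$ at the first node where $\max(a_i^+,a_i^-)>Ra_i^0$. Before that node, $a_i^0>0$ and the ratios $\Lambda_i^\sigma=a_i^\sigma/a_i^0$ are at most $R$. Let $\omega$ consist of $\Pi$ and the inputs of all flagged clients. Let $N'$ count the flagged clients with nonzero input.

Write $\Pr^x$ and $\mathsf E^x$ for conditioning on $x_i=x$. Then $\Pr^x[v]$ equals $a_i^x(v)$ times a factor that does not depend on $x$. At a node where $i$ becomes flagged, $\Pr^0[v]\le(\Pr^+[v]+\Pr^-[v])/R$. So $i$ is flagged with probability at most $2/R+|\theta|\le3/R$. Apply (5) to the events "$x_i\neq0$" and "$i$ is flagged". Since $I(x;\Pi)\ge\sum_iI(x_i;\Pi)$, this proves (6).

The simulator walks down the protocol tree. It simulates participants without input exactly, and flagged clients according to their recorded inputs. At a node $v$ of an unflagged client $i$, let $\mathcal B$ be the set of bits that would flag $i$. The simulator runs a stage with
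$$u_\sigma(v)=\Lambda_i^\sigma(v)\,p_v(\mathcal B\mid\sigma),\qquad\sigma=\pm,$$
and proceeds as follows.

- If there is no point, it draws $b$ from $p_v(\cdot\mid0)$. If $b\in\mathcal B$, it records $x_i=0$.
- If there is one point, of sign $\sigma$, it draws $b$ from $p_v(\cdot\mid\sigma)$ conditioned on $\mathcal B$, and records $x_i=\sigma$.
- Otherwise it aborts.

Both $\mathsf P_\theta(\omega)$ and $\mathsf Q_\theta(\omega)$ are products over the participants, and those without input contribute equal factors. Let $\Gamma_i^\sigma$ be the sum of $u_\sigma(v)$ over the stages of client $i$, and put $\theta_0=1-|\theta|$. Write $\langle\theta,\Gamma_i\rangle=\sum_{\sigma=\pm}\theta_\sigma\Gamma_i^\sigma$. With $a_i^x$ evaluated at the leaf, the factors of client $i$ are:

| Status of client $i$ | Factor in $\mathsf P_\theta$ | Factor in $\mathsf Q_\theta$ |
|---|---|---|
| never flagged | $a_i^0(\theta_0+\langle\theta,\Lambda_i\rangle)$ | $a_i^0e^{-\langle\theta,\Gamma_i\rangle}$ |
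| flagged, input $0$ | $a_i^0\theta_0$ | $a_i^0e^{-\langle\theta,\Gamma_i\rangle}$ |
| flagged, input $\sigma\neq0$ | $a_i^\sigma\theta_\sigma$ | $a_i^\sigma\theta_\sigma e^{-\langle\theta,\Gamma_i\rangle}$ |

The first two rows give the second claim in (7).

For the first claim, set $\Lambda_i=0$ at leaves where $i$ is flagged, and put $Z^\sigma=\Gamma_i^\sigma+\Lambda_i^\sigma$. By the table and $\ln z\le z-1$, the logarithm of the ratio of the two factors is at most
$$\langle\theta,Z\rangle-|\theta|\,\mathbf 1\{x_i=0\}.\tag{8}$$
Summing over the nodes of $i$ where it is unflagged,
$$\mathsf E^0\Gamma_i^\sigma=\sum_v{\Pr}^\sigma[v]\,p_v(\mathcal B\mid\sigma)={\Pr}^\sigma[i\text{ is flagged}].$$
Likewise $\mathsf E^0\Lambda_i^\sigma=\Pr^\sigma[i\text{ is never flagged}]$. Thus $\mathsf E^0Z^\sigma=1$.

Both expectations are sums over nodes where $i$ is unflagged, and at those nodes $\Pr^x[v]\le R\Pr^0[v]$. Hence $\mathsf E^xZ^\sigma\le R$ for $x\neq0$. So (8) has mean zero given $x_i=0$, and mean at most $R|\theta|$ otherwise. Its overall mean is at most $R|\theta|^2$. Summing over $i$ proves (7). ∎

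**Input distribution.** Multiply all inputs by $\mu/2$. The promise becomes $F_1\le F:=\mu C/2$, where $C/2\le F\le C$, and the allowed error becomes $\kappa C$. We choose parameters as follows.

- If $\alpha>0$, take $\pi$ from Lemma 3.3, $\delta=\varepsilon^2$ and $g=\min\{n,\lfloor2^L/L\rfloor\}$.
- If $\alpha=0$, let $\pi$ be the point mass at $(1,0)$ and let $\delta=1/g$. Take $g=\lceil2/\varepsilon\rceil$ if $n\to\infty$, and $g=1$ otherwise.

The constant in the theorem is $\delta_0=2\delta/\mu$. Let $w=\mathsf E_\pi|m|$, and let $W$ be the largest $|m|$ in the support of $\pi$.

Form $\lfloor n/g\rfloor$ groups of $g$ clients, and give any remaining clients the zero vector. A *cell* consists of the entries of one group in one column, so there are $D=d\lfloor n/g\rfloor$ cells. Put $\eta=(1-\varepsilon)F/(wD)$. Since $2^L/(2g)\le D/C\le2^L/g$, we have
$$\eta\to0,\qquad\log g=(\alpha+o(1))L,\qquad\log(1/\eta)=(1-\alpha+o(1))L.\tag{9}$$

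Independently for each cell $c$, draw $M_c$ from $\pi$ with probability $\eta$, and set $M_c=0$ otherwise. Given $M=(M_c)$, all entries are independent. An entry of cell $c$ equals $\pm\delta$ with probability $M_{c,\pm}/(\delta g)$, and is zero otherwise. The sum $S_c$ of the cell satisfies
$$\sum_c\mathsf E(S_c-\bar M_c)^2\le\varepsilon^2C.\tag{10}$$
Indeed, its conditional variance is at most $\delta|M_c|$ when $\alpha>0$, and is zero when $\alpha=0$.

Let $G$ be the event $F_1\le F$. For a small fixed $\lambda>0$,
$$\mathsf Ee^{\lambda F_1}\le\Big(1-\eta+\eta\,\mathsf E_\pi e^{|m|(e^{\lambda\delta}-1)/\delta}\Big)^D\le e^{\lambda(1+\varepsilon)\eta wD}=e^{\lambda(1-\varepsilon^2)F}.$$
Markov's inequality then gives
$$\mathsf E\big[(1+F_1^2)\mathbf 1_{G^c}\big]=o(1).\tag{11}$$

**Fixing the coins.** Let $B_0$ be the cost of the given protocol. We may assume $B_0\le CL$. By averaging, we can fix all coins so that
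$$\mathsf E\big[\|\hat S-S\|_2^2+|\Pi|/L\ \big|\ G\big]\le\kappa C+B_0/L.$$
Cut the protocol tree at the largest depth reached on the finitely many inputs in $G$. Project the output onto the $\ell_1$ ball of radius $F$. Neither change hurts on $G$.

We run this deterministic protocol on the unconditioned distribution. Off $G$, its squared error is at most $4F_1^2$. Also, off $G$ the whole input can be described in $O(F_1L)$ bits, by applying Lemma 2.1 to one list with $U=2nd$ and $\ell=\lceil2^L\rceil$. So we can encode $\Pi$ by one bit indicating $G$, followed by $\Pi$ on $G$ and by the input off $G$. By (11), the error $\mathcal E=\mathsf E\|\hat S-S\|_2^2$ satisfies
$$\mathcal E+H(\Pi)/L\le\kappa C+B_0/L+o(1).\tag{12}$$
In particular, $\mathcal E\le3C$.

**Estimates for the cells.** Let $\hat S_c=\mathsf E[S_c\mid\Pi]$. Different groups have independent inputs, and the rectangle property keeps them independent given $\Pi$. Conditional variances therefore add within each column, as in [10, Lemma 3.4]. This gives $\sum_c\mathsf E(\hat S_c-S_c)^2\le\mathcal E$. By (10) and the triangle inequality,
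$$\sum_c\mathsf E(\hat S_c-\bar M_c)^2\le\mathcal E+5\varepsilon C\le 8C.$$
Set $Y_c=0$ if $|\hat S_c|\le\varepsilon$, and otherwise let $Y_c$ be $\hat S_c$ clipped to $[-W,W]$. This adds at most $2\varepsilon|M_c|$ to the squared error of cell $c$. Hence
$$\sum_c\mathsf E(Y_c-\bar M_c)^2\le\mathcal E+7\varepsilon C,\qquad\sum_c\Pr[Y_c\ne0]\le\eta D+\frac{8C}{\varepsilon^2}=O(\eta D).\tag{13}$$

From now on $c$ is a uniformly random cell, and $\mathsf E_*$ and $\Pr_*$ denote conditioning on $M_c\neq0$. By (13), $\Pr[Y_c\ne0]=O(\eta)$.

Suppose $\alpha>0$. Fix $c$ and the values $M_{-c}$ for the other cells. The entries outside $c$ are then independent, so they can serve as private coins. This is the conditioning method of [2]. We obtain a private-coin protocol on the entries of $c$, whose description does not depend on $M_c$. Apply Lemma 3.4 to it with $\theta=M_c/(\delta g)$ and $R=g/\log^4g$, and let $N'$ be the resulting count. Its mean is at most $W/\delta$. If $\alpha=0$, put $N'=0$.

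**Lemma 3.5.** $H(\Pi)/L\ge\eta D\big(\alpha\,\mathsf E_*N'+(1-\alpha)\Pr_*[Y_c\ne0]-o(1)\big)$.

*Proof.* Write $X$ for the whole input. Since $\Pi$ is a function of $X$, we have $H(\Pi)=I(M;\Pi)+I(X;\Pi\mid M)$.

The cell parameters are independent and identically distributed. So data processing and (5) give
$$I(M;\Pi)\ge D\cdot I(M_c;Y_c)\ge\eta D\big({\Pr}_*[Y_c\neq0]\log(1/\eta)-O(1)\big).$$
Given $M$, the cells are independent. So for $\alpha>0$, (6) gives
$$I(X;\Pi\mid M)\ge\eta D\big(\mathsf E_*N'\log(R/3)-w/\delta\big).$$
For $\alpha=0$ we use $I(X;\Pi\mid M)\ge0$. Now add the two bounds and apply (9). ∎

**Lemma 3.6.** $(\mu-\varepsilon)w\le\mathsf E_*(Y_c-\bar M_c)^2+\alpha\,\mathsf E_*N'+(1-\alpha)\Pr_*[Y_c\ne0]+o(1)$.

*Proof.* For $\alpha=0$, we have $\mu=w=1$, and $(y-1)^2+\mathbf 1\{y\neq0\}\ge1$ for every $y$.

For $\alpha>0$, we construct a rule. It draws $c$ and $M_{-c}$ and runs the simulator, with all durations divided by $\delta g$. It outputs $Y_c$, computed from the simulated transcript, with two exceptions:

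- It stops and outputs zero if the simulator aborts or sees more than $\log g$ points.
- It outputs zero if no point is seen.

This satisfies Definition 1. Fix $m$ in the support of $\pi$. By (7) and Pinsker's inequality, the simulator can be coupled with the real execution at $M_c=m$ so that they disagree with probability $\beta=O(\log^{-2}g)$.

When they agree, the rule sees at most $N'$ points. In any case, it sees at most $\log g+1$ points outside an aborting stage. An aborting stage contains at most 3 points on average, because its count is Poisson with mean at most 1, conditioned on being at least 2. Hence
$$\mathsf EN\le\mathsf EN'+O(\beta\log g)=\mathsf EN'+o(1).$$

The output of the rule can differ from the real $Y_c$ in only three ways:

- The coupling fails, which has probability $\beta$.
- The count $N'$ exceeds $\log g$, which has probability at most $W/(\delta\log g)$.
- No point is seen although $Y_c\ne0$. By the second part of (7), this has probability at most $\Pr[Y_c\neq0\mid M_c=0]=O(\eta)$.

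All three probabilities are $o(1)$, and all outputs lie in $[-W,W]$. So $\mathsf E_\pi r(m)$ is at most the right side of the claimed inequality, and Lemma 3.3 applies. ∎

Multiply Lemma 3.6 by $\eta D=(1-\varepsilon)F/w$. Using (13), Lemma 3.5 and (12), we get
$$(\mu-\varepsilon)(1-\varepsilon)F\le\kappa C+B_0/L+7\varepsilon C+o(C).$$
The left side is at least $\mu F-3\varepsilon C=2\kappa C-3\varepsilon C$. Therefore $B_0\ge(\kappa-10\varepsilon-o(1))CL$, which proves Theorem 3.1. ∎

# Supplementary

## A Missing Proofs

### A.1 Proof of Proposition 1.2

**Basic bounds.** Since $\mathbf 1\{Y\ne0\}\le N$, the function $\mu$ is nondecreasing. Comparing risks gives $\mu(\alpha')\le(\alpha'/\alpha)\mu(\alpha)$ for $0<\alpha<\alpha'$, so $\mu$ is continuous on $(0,1]$. Observing both signs for time 1 and outputting the signed count gives $\mu\le2$. At $m=(1,0)$, every rule has
$$r(m)=1+\mathsf E\big[(Y-1)^2\mathbf 1\{Y\neq0\}\big]+\alpha\,\mathsf E\big[N-\mathbf 1\{Y\ne0\}\big],\tag{14}$$
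so $\mu\ge1$.

**Lower bounds.** Let $\alpha>0$, and suppose that a rule has $r(m)\le\nu|m|$ whenever $|m|\le W$. We use the sequential Cramér–Rao argument [14].

Let $y(x)$ be the mean of $Y$ at $m=(x,0)$, and let $\tau_+$ be the total duration spent on the positive sign. The likelihood is proportional to $x^Ne^{-x\tau_+}$. Moreover, $N-x\tau_+$ has mean zero and variance $\mathsf EN$. Thus $xy'(x)=\mathsf E[(Y-x)(N-x\tau_+)]$, and
$$2\sqrt\alpha\,x|y'(x)|\le\mathsf E(Y-x)^2+\alpha\mathsf EN\le\nu x .$$
Since $y(0)=0$ and $y(W)\ge W-\sqrt{\nu W}$, integration gives
$$\nu\ge2\sqrt\alpha\,\big(1-\sqrt{\nu/W}\big).\tag{15}$$
Letting $W\to\infty$ shows $\kappa\ge\alpha$.

Next suppose $r(m)\le\nu|m|$ for all $m$. By (14), the event "$N\ge2$ or $Y>2$" has probability at most $2(\nu-1)/\alpha$ at $(1,0)$. If the Poisson processes are read continuously, this event is decided by the time of the second point or the end of the rule. Up to that time, the likelihood ratio of $(5,0)$ to $(1,0)$ is at most 25. Hence
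$$5\nu\ge r(5,0)\ge9\big(1-50(\nu-1)/\alpha\big).$$
This gives $\nu\ge1+\alpha/114$, so $\kappa>1/4$.

**First upper bound.** Let $\alpha>0$, $\beta=\sqrt\alpha+\sqrt{1+\alpha}$ and $u=\ln(1+\beta^2)/\beta$. Observe both signs in stages of length $h$, where $u/h$ is an integer, until a point appears or time $u$ has elapsed. If no point appears, output zero. Otherwise observe for a further time $1/\sqrt\alpha$, and output $\sqrt\alpha$ times the new signed count.

With $x=|m|$, and using $\beta-1/\beta=2\sqrt\alpha$,
$$\begin{aligned}r(m)&\le e^{-ux}x^2+(1-e^{-ux})(1+2\sqrt\alpha x)+hx\\&=(\beta+h)x+\beta^{-1}e^{-ux}(x-\beta)(1+\beta x-e^{ux}).\end{aligned}$$
The function $1+\beta x-e^{ux}$ is concave and vanishes at $0$ and $\beta$, so the last term is nonpositive. Letting $h\to0$ gives $\mu\le\beta$. With monotonicity, this also proves $\mu(0)=1$ and continuity at $0$.

**Second upper bound.** Let $0<\alpha<1$. Write $H_j$ for the harmonic numbers, with $H_0=0$, and let $J$ be the largest integer with $H_J\le1/\sqrt\rho$. Then $J+1\ge e^{1/\sqrt\rho-1}$. Put $z_j=\rho H_{\min(j,J)}$, so that $z_j^2\le\rho$.

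For a single sign of intensity $x$, observe for time $1/\sqrt\alpha$ and output $\sqrt\alpha(N-z_N)$. The Poisson identity $\mathsf E[Nf(N)]=\mathsf E[N]\,\mathsf Ef(N+1)$ bounds the risk by
$$\sqrt\alpha\,x\left(2+\mathsf E\left[\frac{z_{N+1}^2+\rho}{N+1}-2(z_{N+1}-z_N)\right]\right).$$
The expression in square brackets is nonpositive for $N<J$, and is at most $2\rho/(J+1)$ otherwise.

Apply this rule to each sign independently and subtract the outputs. Both biases are nonpositive, so the cross term in the squared error is nonpositive. Hence $\mu\le2\sqrt\alpha(1+\rho e^{1-1/\sqrt\rho})$. Since $\alpha=1/(1+\rho)$, this is less than 2 when $\alpha<1$ is close to 1. By monotonicity, $\kappa<1$ for every $\alpha<1$. ∎

### A.2 Proof of Lemma 2.2

Fix a finite grid from $1/\nu$ to $4/\nu$ with spacing at most $\varepsilon$. We first estimate $\phi(t)$ at each grid point $t$.

Let $q$ be a large constant. Entry $X_{ij}$ emits a Poisson number of *probes*, with mean $q|X_{ij}|/C$. The clients announce their columns and signs, using $O(n+q\log d)$ expected bits.

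For each probe $(j,\sigma)$, they generate fresh processes on $[0,T]$ for column $j$ at scale $t$. The owner of the probe adds one point of sign $\sigma$ at a uniform time. They run a fresh copy of the rule, sending all counts in unary, and then reveal the total number $P$ of points in $[0,T]$. This takes $O(n+C)$ expected bits per probe. The *score* of the probe is
$$\big(\alpha N+(1-\alpha)\mathbf 1\{Y\ne0\}\big)/P\in[0,1].$$

The Mecke formula [11, Theorem 4.1] states that a Poisson process $\xi$ with intensity measure $\lambda$ satisfies $\mathsf E\sum_{z\in\xi}f(\xi)=\int\mathsf Ef(\xi+z)\,\lambda(dz)$ for measurable $f\ge0$. Here $\xi+z$ is $\xi$ with the point $z$ added. A run with no points incurs no charge, so
$$k(m_j/t)=\sum_{\sigma=\pm}\frac{Tm_{j,\sigma}}t\,\mathsf E[\text{score of a probe }(j,\sigma)].$$
Let $\hat\phi(t)$ be $T/(tq)$ times the sum of the scores. This compound Poisson variable has mean $\phi(t)$ and variance at most $9T^2/q$. Cap it at $\nu/t$, which cannot hurt because $\phi(t)\le\nu/t$. For large $q$, the largest deviation $\Delta=\max_t|\hat\phi(t)-\phi(t)|$ over the grid has $\mathsf E\Delta\le\varepsilon$.

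Find the first grid point where $\hat\phi\le\nu^2/4$. One exists, because of the cap at $t=4/\nu$. If it is $1/\nu$, choose it. Then $\phi(t)\le\nu^2/4+\Delta$ and $\nu t-t^2\phi(t)\le1$.

Otherwise client 1 randomizes between this point and its predecessor $t_0$, so that $\hat\phi(t)$ has conditional mean $\nu^2/4$. The conditional mean of $\phi(t)$ is then within $\Delta$ of $\nu^2/4$. That of $\nu t-t^2\phi(t)$ is at most
$$\nu(t_0+\varepsilon)-t_0^2(\nu^2/4-\Delta)\le1+3\varepsilon+16\Delta .$$
Taking expectations proves the lemma. ∎

### A.3 Proof of Lemma 3.3

Let $\mu_*$ be the supremum, over finitely supported $\pi$, of $\inf_{\text{rules}}\mathsf E_\pi r/\mathsf E_\pi|m|$. Then $\mu_*\le\mu\le2$, and we must show $\mu\le\mu_*$. Reweighting by $1/|m|$ shows that $\inf_{\text{rules}}\mathsf E_\pi[r/|m|]\le\mu_*$ for every such $\pi$.

Fix $\gamma\in(0,1/4)$, and take $W$ large in terms of $\alpha$ and $\gamma$. Let
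$$\mathcal K=\{m:0<|m|\le W,\ \min(m_+,m_-)\ge\gamma|m|\}.$$
Call a rule *short* if $|Y|\le W$ and the sum $\tau$ of all its durations is at most $W^2$.

**Finite subsets of $\mathcal K$.** For a finitely supported $\pi$ on $\mathcal K$, take a rule with $\mathsf E_\pi[r/|m|]\le\mu_*+\gamma\le3$. On $\mathcal K$ we have $r(m)\ge\alpha\gamma|m|\,\mathsf E\tau$, so the mean of $\tau$ under $\pi$ is at most $3/(\alpha\gamma)$.

Clip the output to $[-W,W]$, and stop with output zero before $\tau$ would exceed $W^2$. This makes the rule short and adds at most $3/(\alpha\gamma W)\le\gamma$ to $\mathsf E_\pi[r/|m|]$. On a finite subset of $\mathcal K$, the risk vectors of short rules form a convex set. By the minimax theorem, some short rule therefore has $r/|m|\le\mu_*+3\gamma$ throughout that subset.

**All of $\mathcal K$.** Let $p_{ab}(m)$ be the probability that the two processes have $a$ and $b$ points in $[0,W^2]$. Given these counts, the behavior of a short rule does not depend on $m$. Hence
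$$\frac{r(m)}{|m|}=\frac{\bar m^2}{|m|}+\sum_{(a,b)\ne(0,0)}(f_{ab}-2\bar m\,y_{ab})\frac{p_{ab}(m)}{|m|},$$
with constants $|y_{ab}|\le W$ and $0\le f_{ab}\le W^2+a+b$.

Each $p_{ab}(m)/|m|$ extends continuously to $(|m|,m_+/|m|)\in[0,W]\times[0,1]$, and is at most $W^{3(a+b)}/(a!\,b!)$. So the functions $r/|m|$ of short rules are equicontinuous in these coordinates. A sufficiently fine finite subset yields a short rule with $r\le(\mu_*+4\gamma)|m|$ on all of $\mathcal K$.

**All $m$ with $|m|\le W$.** Put $m'_\pm=(1-\gamma)m_\pm+\gamma m_\mp$. For $m\neq0$, we have $m'\in\mathcal K$, $|m'|=|m|$ and $\bar m'=(1-2\gamma)\bar m$. We can observe $m'_\sigma$ for time $u$ by observing sign $\sigma$ for time $(1-\gamma)u$ and the other sign for time $\gamma u$.

Run the preceding rule on $m'$ in this way, and divide its output by $1-2\gamma$. The resulting rule $\mathcal R$ has $|Y|\le2W$ and $\tau\le W^2$. For $|m|\le W$, it satisfies
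$$r_{\mathcal R}(m)\le\nu|m|,\qquad\nu=\frac{\mu_*+4\gamma}{(1-2\gamma)^2}.$$
By (15), $2\sqrt\alpha\le\nu+\gamma$ for large $W$.

**All $m$.** First observe both signs for time $\gamma$. If no point appears, run $\mathcal R$. Otherwise observe for time $1/\sqrt\alpha$, and output $\sqrt\alpha$ times the new signed count. This rule satisfies
$$\frac{r(m)}{|m|}\le\gamma+\big(1-e^{-\gamma|m|}\big)2\sqrt\alpha+e^{-\gamma|m|}\frac{r_{\mathcal R}(m)}{|m|}.$$
For $|m|\le W$, the right side is at most $\nu+2\gamma$. For $|m|>W$, we have $r_{\mathcal R}(m)/|m|\le9|m|+|m|^2$, so the last term is at most $\gamma$ when $W$ is large. Thus $\mu\le\nu+3\gamma$. Letting $\gamma\to0$ gives $\mu\le\mu_*$. ∎
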